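# Reducing Mixed 0-1 Programs with Any Number of Continuous Variables to Polynomially Many Sign Tests of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The difficulty of a pure 0-1 program does not depend on the precision of its data: polynomially many linear sign tests determine an optimal solution, and rational data can be replaced by short integers. With continuous variables, optimality depends on exponentially many nonlinear conditions. We show that mixed 0-1 programs with real data are nevertheless solved by algebraic decision trees whose depth and degree are both polynomial in the number of variables and constraints. As usual in this model, the cost of choosing and evaluating the tests is not counted. More generally, the signs of $M\ge2$ real polynomials of degree at most $d$ in $N$ variables are determined by $O(N^3\log^2(2d)\log^2M)$ tests of degree $O(dN\log(2d))$.

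For rational data, the same technique gives a polynomial-time algorithm with an oracle for the quantified knapsack problem, which is PSPACE-complete. Every oracle instance has size polynomial in the number of variables and constraints, however long the data are. Whether the standard knapsack problem can serve as the oracle in general remains open.

**Keywords:** mixed integer programming, knapsack problem, continuous variables, binary representation, algebraic decision tree, point location, Turing compression

## 1 Introduction

A mixed 0-1 program, MBP for short, is a linear program in which some variables are restricted to be binary. Its simplest representative is the 0-1 knapsack problem with a single continuous variable (KPC). Büther and Briskorn [2] reduce most cases of the KPC to the standard knapsack problem (KP). For the remaining ones they replace the continuous variable by a binary code of prescribed precision. They ask whether some precision makes this replacement exact, and whether the idea carries over to other models, such as the elastic generalized assignment problem of Nauss [16].

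Both questions lead to a more general one. Can an MBP be reduced to discrete problems whose size depends polynomially on the number of variables and constraints, and not at all on the precision of the data?

For pure 0-1 programs there are two classical positive answers. For real data, Meyer auf der Heide [15] shows that the KP is decided by polynomially many linear sign tests. Meiser [14] extends this to point location among arbitrary hyperplanes, and Kane et al. [10] obtain nearly optimal depth for small integer coefficients. For rational data, Frank and Tardos [6] compute equivalent integers of polynomial length, which yields polynomial kernels, see Etscheid et al. [4] and Jansen et al. [8]. Fournier and Koiran [5] turn point location into a reduction to a Boolean oracle.

All of these results use that the relevant conditions are linear in the data. In an MBP they involve determinants. There are two standard ways to find the signs of $M$ polynomials of degree $d$ in $N$ variables. Treating each monomial as a new variable keeps the degree of the tests at $d$, but the depth then grows with $\binom{N+d}{d}$. Grigoriev [7] achieves depth $O(N\log(Md))$ by testing products of the given polynomials, of degree up to $dM$, and Koiran and Perifel [11] make his construction uniform. For a general MBP, the first method has exponential depth and the second has exponential degree. To our knowledge, no method was known that keeps both polynomial.

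Related work does not close this gap. Bentert et al. [1] extend coefficient reduction to certain non-additive objectives. Dadush et al. [3] and Jansen et al. [9] allow arbitrary continuous columns, but require the integer variables to occur in few rows with small coefficients. The strongly polynomial linear programming algorithms announced recently, see [20], leave $2^n$ linear programs to be solved for $n$ binary variables. If integer variables are unbounded, Kratsch [12] excludes polynomial kernels in the number of variables and constraints unless NP $\subseteq$ coNP/poly.

We prove that polynomial depth and polynomial degree can be attained together, for arbitrary polynomials (theorem 2) and hence for every MBP (theorem 3). For rational data we obtain a polynomial-time Turing reduction to quantified knapsack problems whose size does not depend on the data (theorem 4). The idea is to code the values of the determinants instead of the continuous variables. Each value is written as a short integer times a unit, and a single sum of squares checks exponentially many such codes.

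The paper is organized as follows. Section 2 states the model and two obstacles. Section 3 treats the case in which coefficient reduction still applies. Section 4 constructs the decision tree, section 5 gives the reduction for rational data, and section 6 concludes.

## 2 Model Formulation and First Insights

We consider $n$ binary variables, $k$ continuous variables and $m\ge1$ constraints:

$$\max\ p^\top x-c^\top s \tag{1}$$

$$\text{s.t.}\quad Wx+Cs\le b \tag{2}$$

$$x\in\{0,1\}^n,\quad s\in\mathbb R^k_{\ge0}. \tag{3}$$

The decision version asks for a feasible solution of value at least $\tau$. We put $\nu=n+k+m$ and collect the $N=(m+1)(n+k+1)$ entries of $W,C,b,p,c,\tau$ in the *data vector* $a$. Logarithms have base 2.

A *test* reveals whether a real polynomial is negative, zero or positive at $a$. A *decision tree* is a finite strategy that chooses each test according to the outcomes of the previous ones. Its *depth* is the largest number of tests on a path, and its *degree* is the largest degree of a test. The *sign vector* of a family of polynomials at a point lists the signs of its members.

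We use the following known result. Part i is in Pollack and Roy [17]. Part ii follows from Renegar [18] and is stated in this form by Koiran and Perifel [11].

**Fact 1.** *Consider $M\ge2$ real polynomials of degree at most $d\ge1$ in $N$ variables.*

*i. They have $(Md)^{O(N)}$ different sign vectors on $\mathbb R^N$.*

*ii. If they are given in dense form with integer coefficients of at most $\ell$ bits, these sign vectors can be listed in work space polynomial in $N$, $\log(Md)$ and $\log\ell$.*

Next we identify the polynomials that matter for (1) to (3). Let $A=(C\mid I)$ and extend $c$ by zeros. For a set $B$ of $m$ columns of $A$, a column $j$ and $x\in\{0,1\}^n$, define

$$
\begin{aligned}
D_B&=\det A_B,\\
X_{B,x}&=\operatorname{adj}(A_B)(b-Wx), & V_{B,x}&=D_B\,p^\top x-c_B^\top X_{B,x},\\
Y_{B,j}&=\operatorname{adj}(A_B)A_j, & Z_{B,j}&=D_B\,c_j-c_B^\top Y_{B,j}.
\end{aligned}
$$

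The family $F_{\rm MBP}$ consists of all $D_B$ and $Z_{B,j}$, all entries of $X_{B,x}$ and $Y_{B,j}$, and all polynomials

$$V_{B,x}-\tau D_B\qquad\text{and}\qquad V_{B,x}D_{B'}-V_{B',x'}D_B .$$

**Lemma 1.** *The family $F_{\rm MBP}$ has $2^{O(\nu)}$ members. Each has degree at most $2k+2$ and integer coefficients whose absolute values sum to at most $2^{O(\nu\log(2\nu))}$. Its sign vector at $a$ answers the decision version. It also determines whether the MBP is infeasible or unbounded and, if it is neither, an optimal $x$ together with an optimal basis $B$.*

*Proof.* There are at most $2^\nu$ pairs $(x,B)$. The determinant $D_B$ has at most $k$ non-constant columns. Each entry of $X_{B,x}$ or $Y_{B,j}$ is a determinant with at most $k+1$ such columns. The bounds follow by expanding the determinants.

Call $(x,B)$ feasible if $D_B\ne0$ and $X_{B,x}/D_B\ge0$. Its objective value is $V_{B,x}/D_B$. Since $A$ has full row rank, the MBP is feasible if and only if a feasible pair exists.

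A feasible MBP is unbounded if and only if there is an improving ray, that is, a set $B$ and a column $j\notin B$ with $D_B\neq0$, $Y_{B,j}/D_B\le0$ and $Z_{B,j}/D_B<0$. Otherwise a best feasible pair is optimal. All of these conditions and comparisons depend only on the sign vector. □

Two obstacles show what can be expected. First, coding the continuous variables themselves, as in [2], may need exponentially many binary variables.

**Lemma 2.** *For $n\geq1$ there is an MBP with $k=n$ and $m=4n$ such that every substitution $s_n=\alpha_0+\sum_{i=1}^q\alpha_iy_i$, with real $\alpha_i$ and binary $y_i$, that keeps all feasible vectors $x$ has $q+1\ge2^n/(n+1)$.*

*Proof.* Let $s_0=1$, $\beta_j=2^{2^{j-1}}$ and $U=2^{2^n}$, and impose

$$|s_j-s_{j-1}|\le Ux_j,\qquad |s_j-\beta_js_{j-1}|\le U(1-x_j)\qquad(j=1,\dots,n).$$

Every $x$ is feasible and forces $s_n=2^t$, where $t=\sum_j2^{j-1}x_j$. So each of these $2^n$ powers needs a code vector $(1,y)\in\{0,1\}^{q+1}$. The subset sums of the powers are distinct, and hence so are those of the code vectors. This gives $2^{2^n}\le(2^n+1)^{q+1}$. □

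Second, tests of constant degree do not suffice, whatever the depth.

**Lemma 3.** *If $m\ge2k\ge2$, every decision tree that decides feasibility of (2) and (3) has degree at least $k$.*

*Proof.* Restrict the tree to data that express a square system $C's=b'$. Near $C'=I$, $b'=(0,1,\dots,1)^\top$, feasibility is equivalent to $P\ge0$, where $P$ is the determinant of $C'$ with its first column replaced by $b'$. This polynomial is irreducible of degree $k$ and has nonzero gradient there.

Every nearby zero of $P$ is a zero of some test that does not vanish identically. Otherwise feasible and infeasible data around it would reach the same leaf. The product of these tests therefore vanishes on an open piece of the hypersurface $P=0$. This piece is Zariski dense in the hypersurface, so $P$ divides one of the tests. □

## 3 Few General Continuous Columns

Call a column of $C$ *general* if it has an entry outside $\{-1,0,1\}$. If there are few such columns, it suffices to treat monomials as new variables. We record this direct consequence of [6] for comparison.

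**Theorem 1.** *Let the data be rational and let $C$ have $k_0$ general columns. Then the decision version of the MBP reduces to one instance of the decision version of the KP with encoding length $(2\nu)^{O(k_0+1)}$. The time is polynomial in this bound and in the input length.*

*Proof.* Substitute the entries of the other columns of $C$ into $F_{\rm MBP}$. The degree drops to at most $2k_0+2$. Let $y\in\mathbb Q^r$ list the values at $a$ of all monomials up to this degree, so that $r=(2\nu)^{O(k_0+1)}$.

For an integer $H\ge2$, the algorithm of Frank and Tardos finds in polynomial time a vector $\bar y\in\mathbb Z^r$ with $\|\bar y\|_\infty\le2^{4r^3}H^{r(r+2)}$ such that $v^\top y$ and $v^\top\bar y$ have the same sign for all integer $v$ with $\|v\|_1<H$. We take $H$ just above the coefficient bound of lemma 1.

The coefficients of a member of $F_{\rm MBP}$ are obtained in time $(2\nu)^{O(k_0+1)}$ by expanding determinants along their non-constant columns. Its sign then follows from $\bar y$. A positive answer is certified by a feasible pair of value at least $\tau$, or by a feasible pair and an improving ray. Such a certificate can thus be checked in time $(2\nu)^{O(k_0+1)}$ from $\bar y$ and the substituted columns. NP-completeness of the KP gives the claim. □

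The KPC and the elastic generalized assignment problem have $k_0=0$. For an arbitrary MBP, however, the bound is exponential.

## 4 Arbitrary Continuous Columns

In this section $F$ is any family of $M\ge2$ real polynomials of degree at most $d\ge1$ in $N$ variables, and $a\in\mathbb R^N$ is unknown. We first show how to check guessed values of all members at once. We then find a small set of units in which to express these values, and finally combine both steps.

### 4.1 Checking All Codes at Once

A *unit* is a rational function $\omega$ that is known to be defined and positive at $a$. A *code* is either the symbol $0$ or a pair $(u,\omega)$ of an integer $u$ with $M\le|u|\le2M$ and a unit $\omega$. The code $0$ *fits* $f$ if $f(a)=0$. The code $(u,\omega)$ *fits* $f$ if

$$|f(a)/\omega(a)-u|\le1 .$$

We will repeatedly use *bisection*. If a sum of $t$ polynomials is positive at $a$, then $\lceil\log t\rceil$ tests of partial sums find a summand that is positive at $a$.

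**Lemma 4.** *Let a code $\kappa_f$ be given for every $f\in F$. Let $Q$ be a polynomial with $Q(a)>0$ such that $Q/\omega$ is a polynomial for every unit $\omega$ that occurs. Then $2+\lceil\log M\rceil$ tests either determine the sign vector of $F$ at $a$ or find an $f$ that $\kappa_f$ does not fit. Each test is a sum of some of the polynomials*

$$\varphi_f=\begin{cases}f^2&\text{if }\kappa_f=0,\\ Q^2\big((f/\omega-u)^2-1\big)&\text{if }\kappa_f=(u,\omega).\end{cases}\tag{4}$$

*Proof.* Test the sum of all $\varphi_f$ of the first kind and the sum of all $\varphi_f$ of the second kind. If one sum is positive, bisection finds an $f$ with $\varphi_f(a)>0$, and $\kappa_f$ does not fit this $f$.

Suppose that neither sum is positive. Then every $f$ with code $0$ vanishes at $a$. Every other $f$ satisfies $(f(a)/\omega(a)-u)^2\le M<u^2$, so $f(a)$ has the sign of $u$. □

The degree of these tests does not grow with the number of summands. What is needed, then, is a supply of units with a common $Q$ of small degree.

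### 4.2 Choosing the Units

The values $f(a)$ can have exponentially many orders of magnitude, and these depend on $a$. We therefore build the units from members of $F$.

Put $h=\lceil2N\log(24d)\rceil$. The polynomials of degree at most $hd$ form a space of dimension $\binom{N+hd}{N}$, and

$$\log\binom{N+hd}{N}\le N\log\Big(3+\frac{3hd}{N}\Big)\le N\log(24d)+N\log\Big(1+\frac h{8N}\Big)\le\frac h2+\frac h4<h .$$

Hence, for every tuple $(g_1,\dots,g_h)\in F^h$, the $2^h$ products $g^I=\prod_{i\in I}g_i$ are linearly dependent. For each tuple we fix one nontrivial identity

$$\sum_{I\subseteq\{1,\dots,h\}}\lambda_I\,g^I=0. \tag{5}$$

Let $K$ be the set of all ratios $|\lambda_I/\lambda_J|$ of nonzero coefficients taken from the same identity. This set does not depend on $a$, and $|K|\le(4M)^h$.

For a list $G=(g_1,\dots,g_r)$ of members of $F$ that are positive at $a$, define

$$R(G)=\big\{\gamma\,g_1^{\varepsilon_1}\cdots g_r^{\varepsilon_r}\ \big|\ \gamma\in K,\ \varepsilon\in\{-1,0,1\}^r\big\}.$$

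We call $f\in F$ *far from* $G$ if $f(a)>0$ and $f(a)/\rho(a)\notin[2^{-h},2^h]$ for all $\rho\in R(G)$. A list is *separated* if each member is far from the list of its predecessors.

**Lemma 5.** *A separated list has fewer than $h$ members.*

*Proof.* Suppose that $(g_1,\dots,g_h)$ is separated, and evaluate (5) at $a$. Every term with $\lambda_I\ne0$ is nonzero, so there are at least two such terms. Let $I$ and $J$ index the largest and the second largest in absolute value. As the terms sum to zero,

$$1\le\frac{|\lambda_I|\,g^I(a)}{|\lambda_J|\,g^J(a)}\le2^h .$$

Let $i$ be the largest index that lies in exactly one of $I$ and $J$. After common factors are cancelled, the ratio equals $g_i(a)/\rho(a)$ or its reciprocal for some $\rho\in R(g_1,\dots,g_{i-1})$. So $g_i$ is not far from its predecessors, a contradiction. □

The dimension count is the classical one for annihilating polynomials. The observation that a vanishing sum has two dominant terms is familiar from tropical geometry.

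### 4.3 The Decision Tree

It remains to guess the codes. We use the halving principle, see Littlestone [13], which Grigoriev [7] also applies to sign vectors. Each guess agrees with most of the remaining possibilities, so a wrong guess removes at least half of them.

**Theorem 2.** *For any $M\ge2$ real polynomials of degree at most $d\ge1$ in $N$ variables, there is a decision tree of depth $O(N^3\log^2(2d)\log^2M)$ and degree $O(dN\log(2d))$ that determines their sign vector at every point of $\mathbb R^N$.*

*Proof.* After doubling $M$, we may assume that $F$ is closed under negation. Put

$$T=3^h|K|,\qquad \Lambda=2^{h+1}T,\qquad E=\lceil\log(2M\Lambda)\rceil .$$

Then $|R(G)|\le T$ for every separated list $G$, and $E=O(h\log M)$.

*Candidates.* Let $F^*$ consist of all polynomials

$$f\,\mu^- - v\,2^e\gamma\,\mu^+ .$$

Here $f\in F$ and $\gamma\in K$, each of $\mu^+$ and $\mu^-$ is a product of at most $h$ members of $F$, and $v,e$ are integers with $|v|\le2M+1$ and $|e|\le E$. Empty products are allowed, so $F\subseteq F^*$.

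We have $\log|F^*|=O(h\log M)$, and the degree of $F^*$ is at most $(h+1)d$. We call the sign vectors of $F^*$ on $\mathbb R^N$ *candidates*. By fact 1 there are $2^{O(Nh\log M)}$ of them.

The tree maintains a separated list $G$ and a set $\mathcal C$ of candidates. The set $\mathcal C$ contains the sign vector at $a$, and all its members are positive on $G$. Initially $G$ is empty and $\mathcal C$ contains all candidates.

The *available* codes are $0$ and all codes $(u,2^e\rho)$ with $|e|\le E$ and $\rho\in R(G)$. By the definition of $F^*$, a candidate in $\mathcal C$ determines whether an available code fits a given $f$. It also determines whether $f\le\rho$ for $\rho\in R(G)$. Let $Q$ be the product of the members of $G$. It meets the requirements of lemma 4 for all available codes.

*One round.* The tree repeats the following steps.

1. Suppose that every $f\in F$ has an available code that fits it for more than half of $\mathcal C$. Apply lemma 4 to these codes. If it returns the sign vector, stop. Otherwise it returns an $f$ whose code does not fit. Delete all candidates for which this code fits $f$, and end the round.

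2. If step 1 does not apply, choose an $f$ without such a code. Test $f$ and delete the candidates that give it a different sign. If $f(a)=0$, end the round. If $f(a)<0$, replace $f$ by $-f$, which has no such code either.

3. For $\rho\in R(G)$, put $q_\rho=f/\rho$ if at least half of $\mathcal C$ has $f\le\rho$, and put $q_\rho=\rho/f$ otherwise. In both cases, at least half of $\mathcal C$ has $q_\rho\le1$. Test the polynomial

$$\sum_{\rho\in R(G)}fQ\,(\Lambda q_\rho-1). \tag{6}$$

   If it is not positive, append $f$ to $G$ and end the round.

4. Otherwise use bisection on (6) to find a $\rho$ with $q_\rho(a)>1/\Lambda$. Test whether $q_\rho(a)>1$. If so, delete all candidates with $q_\rho\le1$ and end the round.

5. Now $1/\Lambda\le f(a)/\rho(a)\le\Lambda$. Hence the integer $e$ with $M\le f(a)/(2^e\rho(a))<2M$ satisfies $|e|\le E$. Find $e$ by binary search, and then find the integer part $u$ of this quotient in the same way. The code $(u,2^e\rho)$ fits $f$. Delete all candidates for which it does not.

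*Correctness.* No step deletes the sign vector at $a$. If (6) is not positive, then $\Lambda\sum_\rho q_\rho(a)\le T$. All $q_\rho(a)$ are positive, so each is at most $2^{-h-1}$. Thus $f$ is far from $G$, and the extended list is separated. The remaining candidates are positive on $f$ by step 2. When the tree stops, its answer is correct by lemma 4.

*Depth.* By lemma 5, fewer than $h$ rounds extend $G$. Every other round that does not stop deletes at least half of $\mathcal C$. In steps 1 and 4 this holds by the majority choice. In steps 2 and 5, one available code fits $f$ for all surviving candidates. By the choice of $f$, these are at most half of those present at the start of the round.

Since $\mathcal C$ never becomes empty, there are $O(Nh\log M)$ rounds. Each uses $O(\log M+\log T+\log E)=O(h\log M)$ tests. The depth is therefore $O(Nh^2\log^2M)$.

*Degree.* The list has $r\le h-1$ members. The polynomials (4) have degree at most $(4r+2)d$. All other tests have degree at most $(2r+2)d$ once positive denominators are cleared. So the tree has degree at most $4hd$, and $h=O(N\log(2d))$ gives both bounds. □

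Note that the degree depends neither on $M$ nor on the coefficients.

**Theorem 3.** *For all $n$, $k$ and $m$, there is a decision tree of depth $O(N^3\nu^2\log^2(k+2))$ and degree $O((k+1)N\log(k+2))$ that solves (1) to (3) for all real data. Each leaf reports infeasibility, unboundedness, or an optimal $x$ with an optimal basis.*

*Proof.* Apply theorem 2 to $F_{\rm MBP}$ and use lemma 1. □

## 5 Reduction to Quantified Knapsack Problems

A test in section 4 may be a sum of exponentially many terms. For rational data, its small degree nevertheless allows us to evaluate it by means of small discrete problems.

In the *quantified knapsack problem*, $\text{KP}_{\rm qu}$ for short, each item variable carries an existential or universal quantifier, in a given order. The question is whether the quantified statement "the chosen items respect the capacity and reach a given profit" is true.

This problem is PSPACE-complete, by the textbook reduction applied to quantified 3-SAT [19]. Each clause becomes an equation stating that its three literals and two innermost existential variables sum to 3. The equations are aggregated in base 6, and variables with negative coefficients are complemented. Finally, profits are set equal to weights.

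**Theorem 4.** *There is a deterministic polynomial-time algorithm with an oracle for $\text{KP}_{\rm qu}$ that solves every MBP with rational data. Each instance passed to the oracle has encoding length polynomial in $\nu$ alone.*

*Proof.* Clear denominators in each row and in the objective. We may then assume that $a$ is integral, with entries of at most $L\ge1$ bits. If $L\ge2^n$, solving one linear program for each $x$ takes polynomial time. So assume $L<2^n$.

Let $F=F_{\rm MBP}$ and $M=|F|$. The members of $F$ have names of $O(\nu)$ bits. Given a name, we can compute $f(a)$ in polynomial time. We can compute the coefficients of $f$ in space polynomial in $\nu$ by expanding determinants.

By lemma 1, $|f(a)|\le2^E$ for all $f\in F$, where $E$ is an integer with $\nu\le E=O(\nu\log(2\nu)+\nu L)$. In particular, $\log E=O(\nu)$.

*Codes.* Since all values $f(a)$ are integers, constant units suffice. Put $e_0=\lceil\log(2M)\rceil$, allow the units $2^e$ with $-e_0\le e\le E$, and take $Q=2^E$.

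If $f(a)\ne0$, some allowed $e$ satisfies $M\le|f(a)|/2^e<2M$. So for any given $f$ we can compute a fitting code in polynomial time. Written as a pair $(u,e)$, a code has $O(\nu)$ bits.

*Candidates.* These are now the sign vectors on $\mathbb R^N$ of the integer polynomials

$$2^{e_0}(f-v2^e),\qquad f\in F,\quad v\in\mathbb Z,\ |v|\le2M+1,\quad -e_0\le e\le E.$$

There are $2^{O(\nu)}$ such polynomials, and their coefficients have $2^{O(\nu)}$ bits. By fact 1 there are $2^{O(N\nu)}$ candidates. They can be listed in space polynomial in $\nu$, recomputing input bits whenever they are needed. Each candidate determines which codes fit which members of $F$.

The algorithm keeps a *record* of true statements of the form "$\kappa$ fits $f$" or "$\kappa$ does not fit $f$". Let $\mathcal C$ be the set of candidates that agree with the record. Let $\kappa_f$ be the first code that fits $f$ for more than half of $\mathcal C$, if there is one.

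By counting through the list, $\kappa_f$ can be computed from $n,k,m,E$, the record and the name of $f$. The space needed is polynomial in $\nu$ and the length of the record. The data $a$ are not needed. By PSPACE-completeness, each output bit of such a computation is obtained from one instance of $\text{KP}_{\rm qu}$, of length polynomial in the same two quantities.

*One round.* Ask the oracle for an $f$ for which $\kappa_f$ does not exist. If there is one, compute a code that fits it and add this statement to the record. Otherwise apply lemma 4 to the codes $\kappa_f$. If it finds a code that does not fit, add this statement to the record.

In both cases $\mathcal C$ loses at least half of its members, while the sign vector at $a$ remains. So after $O(N\nu)$ rounds, lemma 4 confirms the signs given by the codes. The record always has $O(N\nu^2)$ bits.

*Evaluating the tests.* We perform bisection on the names of the polynomials. Then each test $\Phi$ sums the $\varphi_f$ of one kind over an interval of names, where

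$$\varphi_f=f^2\qquad\text{or}\qquad\varphi_f=(2^{E-e}f-2^Eu)^2-4^E .$$

Thus $\Phi$ has integer coefficients, and $|\Phi(a)|\le2^{O(E)}$.

For a prime $\pi$, the residue of $\Phi(a)$ modulo $\pi$ can be computed from the residues of the entries of $a$ and the record. One runs through the interval, computes $\kappa_f$, and adds $\varphi_f(a)$ modulo $\pi$. This takes space polynomial in $\nu$ and $\log\pi$.

We let the oracle do so for the first $O(E)$ primes, enough for their product to exceed twice the bound on $|\Phi(a)|$. Each of these primes has $O(\nu)$ bits, so all oracle instances have length polynomial in $\nu$. The Chinese remainder theorem then yields $\Phi(a)$ in polynomial time.

*Output.* The final record determines the sign vector of $F$ at $a$, and each entry can be computed in space polynomial in $\nu$. So can the status of the MBP and the first optimal pair $(x,B)$, by the proof of lemma 1. The oracle supplies them, and Gaussian elimination gives $s$. □

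In the language of parameterized complexity, mixed 0-1 programming has a polynomial Turing compression with respect to the number of variables and constraints. The small degree is essential here. A product of exponentially many members of $F$ would have a value with exponentially many bits.

## 6 Conclusions and Outlook

We have studied how far a mixed 0-1 program can be separated from the precision of its data. The results are as follows.

- Replacing the continuous variables by linear binary codes can require exponentially many binary variables.
- For rational data and a bounded number of general continuous columns, the decision version reduces to one standard KP of size polynomial in $\nu$.
- For arbitrary real data, polynomially many tests of polynomial degree determine an optimal 0-1 vector and an optimal basis. Constant degree is not enough.
- For arbitrary rational data, the MBP is solved in polynomial time by means of quantified knapsack problems of size polynomial in $\nu$.

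These results are structural, and they do not provide a faster solver. Two questions remain open. First, can the quantifiers in theorem 4 be removed, so that small standard knapsack problems suffice for every MBP? Our proof needs them to compute the majority codes and the sums over all of $F$. Second, can the tests in theorem 3 be chosen so that each is evaluated with polynomially many arithmetic operations? This would give algebraic computation trees of polynomial depth.
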